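# A Short Consistency Proof for the Fast and Robust Bootstrap of Multivariate MM Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof that the fast and robust bootstrap is consistent for multivariate MM estimators of location and shape. The fixed-point equations are factored into a continuous multiplier and a continuously differentiable estimating function. The estimation error and the bootstrap error then have exact representations, and one central limit theorem for bounded variables applies to both. The loss functions need only be twice continuously differentiable, symmetric, and increasing up to a point beyond which they are constant. We assume that the estimators are consistent and that the population equations are well defined and have a nonsingular Jacobian. The bootstrap distribution converges almost surely or in probability, according as the estimators do. Two examples show that neither the nonsingularity condition nor this matching of modes can be dropped.

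KEY WORDS: Bootstrap; Estimating equations; MM estimators; Principal components; Robustness.

## 1. INTRODUCTION

Multivariate MM estimators (Tatsuoka and Tyler 2000) combine a high breakdown point with high efficiency at the normal model, which makes them a natural basis for robust principal components analysis. They are expensive to recompute in every bootstrap sample. The fast and robust bootstrap of Salibian-Barrera and Zamar (2002) avoids this cost by performing one reweighting step per sample, followed by a linear correction. Salibián-Barrera, Van Aelst, and Willems (2006), henceforth SVW, adapted the method to multivariate location and shape. Their main result (thm. 2) is that it reproduces the limit distribution of the MM estimators.

The proof of SVW expands the fixed-point map in a Taylor series, under additional boundedness conditions on derivatives of the loss functions. Later accounts, such as that of Peremans and Van Aelst (2018), refer back to this proof and its regression predecessor. Basiri, Ollila, and Koivunen (2016) treated a related scheme by means of Donsker classes, taking Hadamard differentiability of the estimator as a hypothesis. Lopuhaä (2025) established consistency and asymptotic normality of the MM estimators themselves for a large class of distributions.

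In this article we factor the fixed-point map instead of expanding it. The normalizing sums of weights go into a multiplier, which never has to be differentiated. What remains is a continuously differentiable estimating function, and a bootstrap replicate is a rescaled Newton step for that function. The proof requires no Hessian, no explicit Jacobian, no preliminary rate of convergence, and no empirical process or bootstrap theorem. It also dispenses with the smoothness conditions (A.1) and (A.1a) of SVW.

The tools are classical. One-step resampling of estimating functions was studied by Hu and Kalbfleisch (2000), Andrews (2002), and Kline and Santos (2012). Treating the sample and the bootstrap sample as two instances of one triangular array goes back to Bickel and Freedman (1981) and Beran (1984). The integrated Jacobian is a textbook device (Ferguson 1996, chap. 18). Our contribution is the reduction that makes these tools suffice under the basic conditions on the loss functions.

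Our statement is more explicit than that of SVW in two respects. We list as a hypothesis that the matrix inverted in the linear correction has a nonsingular limit, and we claim almost sure convergence of the bootstrap distribution only when the estimators converge almost surely. We show that the theorem is false if either qualification is omitted.

Section 2 sets out the estimators, and Section 3 describes the bootstrap and states its consistency. Section 4 presents the two examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. MULTIVARIATE MM ESTIMATORS

### 2.1 Definition

Let $x_1,x_2,\ldots$ be independent observations from a distribution $F$ on $\mathbb R^p$, and let $F_n$ be the empirical distribution of the first $n$. We write $P\varphi=\int\varphi\,dP$ and use $\Rightarrow$ for weak convergence. The two loss functions $\rho_j$, $j=0,1$, satisfy the following conditions:

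(R1) $\rho_j$ is even and of class $C^2$, with $\rho_j(0)=0$.

(R2) For some finite $c_j>0$, $\rho_j$ increases strictly on $[0,c_j]$ and is constant thereafter.

Let $E$ be the Euclidean space of quadruples $t=(m_1,G,C,m_0)$, where $m_0,m_1\in\mathbb R^p$ and $G,C$ are symmetric $p\times p$ matrices. The parameter space $T$ is the open convex subset on which $G$ and $C$ are positive definite. For $t\in T$ and $x\in\mathbb R^p$, put $C_0=C$, $C_1=|C|^{1/p}G$, and

$$r_j=x-m_j,\qquad d_j=(r_j^\top C_j^{-1}r_j)^{1/2},\qquad w_j=\rho_j'(d_j)/d_j ,$$

with $w_j=\rho_j''(0)$ when $d_j=0$. The weights $w_j$ are nonnegative and continuous in $(x,t)$.

**Definition 1.** Fix $b>0$. The S estimators $(\tilde\mu_n,\tilde\Sigma_n)$ minimize $|C|$ over $(m_0,C)$ subject to $F_n\rho_0(d_0)=b$. With $C=\tilde\Sigma_n$, the MM estimators $(\hat\mu_n,\hat\Gamma_n)$ minimize $F_n\rho_1(d_1)$ over $(m_1,G)$ subject to $|G|=1$. We write $\hat\theta_n=(\hat\mu_n,\hat\Gamma_n,\tilde\Sigma_n,\tilde\mu_n)$.

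### 2.2 Fixed-Point Equations

Let $s(W)=|W|^{-1/p}W$ and $S=b^{-1}\{p\,w_0r_0r_0^\top+(\rho_0(d_0)-w_0d_0^2)C\}$. For a distribution $P$, set

$$f(P,t)=\left(\frac{P[w_1x]}{Pw_1},\ \ s\big(P[w_1r_1r_1^\top]\big),\ \ PS,\ \ \frac{P[w_0x]}{Pw_0}\right). \tag{1}$$

This is defined when $Pw_0>0$, $Pw_1>0$, and $P[w_1r_1r_1^\top]$ is nonsingular.

The Lagrange conditions for Definition 1 are $F_n[w_jr_j]=0$ and $F_n[w_jr_jr_j^\top]=\ell_jC_j$ for some scalars $\ell_j$. Taking a trace gives $F_n[w_0d_0^2]=p\ell_0$, so that $F_nS=C$. Hence

$$f(F_n,\hat\theta_n)=\hat\theta_n\quad\text{whenever the left side is defined.} \tag{2}$$

These are equations (16)–(19) of SVW, whose MM weights differ from $w_1$ by a factor that cancels in (1).

## 3. BOOTSTRAP FOR MM ESTIMATORS

### 3.1 The Fast and Robust Bootstrap

Let $F_n^*$ be the empirical distribution of $n$ independent draws from $F_n$, and let $\nabla$ denote differentiation with respect to $t$. The fast and robust bootstrap replicate is

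$$\hat\theta_n^{R*}=\hat\theta_n+\big[I-\nabla f(F_n,\hat\theta_n)\big]^{-1}\big(f(F_n^*,\hat\theta_n)-\hat\theta_n\big). \tag{3}$$

Its first two components are denoted by $\hat\mu_n^{R*}$ and $\hat\Gamma_n^{R*}$. When (3) is undefined, the replicate may be given any value.

**Remark 1.** SVW use all $p^2$ entries of each matrix as coordinates. The space $E$ is invariant under their Jacobian and contains the last factor in (3). Thus the replicates are the same, and nonsingularity in their coordinates implies nonsingularity in ours.

### 3.2 Consistency

Let $\theta=(\mu,\Gamma,\tilde\Sigma,\tilde\mu)\in T$ be the limit of the estimators. We use two conditions:

(B1) $f(F,\theta)$ is defined.

(B2) $I-\nabla f(F,\theta)$ is nonsingular.

Condition (B1) plays the role of the nondegeneracy conditions (A.2) and (A.2a) of SVW. Condition (B2) says that the matrix inverted in (3) remains invertible in the limit. The existence of the derivatives in (3) and (B2) is established in the proof.

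**Theorem 1.** *Assume (R1), (R2), (B1), and (B2). Let $\hat\theta_n$ be the estimators of Definition 1, or any other estimators satisfying (2), and suppose that $\hat\theta_n\to\theta$ in probability. Then $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N$ for a centered, possibly degenerate, normal law $\mathcal N$ on $E$. Moreover, the conditional law $\mathcal L_n^*$ of $\sqrt n(\hat\theta_n^{R*}-\hat\theta_n)$ given $x_1,\ldots,x_n$ has the following properties:*

*(a) If $\hat\theta_n\to\theta$ almost surely, then $\mathcal L_n^*\Rightarrow\mathcal N$ along almost all sample sequences.*

*(b) In any case, the Prokhorov distance between $\mathcal L_n^*$ and $\mathcal N$ tends to 0 in probability.*

In particular, $\sqrt n(\hat\mu_n^{R*}-\hat\mu_n)$ and $\sqrt n(\hat\Gamma_n^{R*}-\hat\Gamma_n)$ have the same limit laws as $\sqrt n(\hat\mu_n-\mu)$ and $\sqrt n(\hat\Gamma_n-\Gamma)$, which is the assertion of SVW. No moments, density, or symmetry are required of $F$. Conditions for almost sure convergence of the estimators were given by Davies (1987) and Lopuhaä (1989, 2025).

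The result for principal components (SVW, thm. 3) is an immediate consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\Gamma$ has a simple eigenvalue. Let $\lambda(\cdot)$ and $v(\cdot)$ be the continuous branches, near $\Gamma$, of this eigenvalue and of an associated unit eigenvector. Then the conclusions of Theorem 1, with a corresponding normal limit, hold for $(\lambda,v)$ evaluated at $\hat\Gamma_n^{R*}$, $\hat\Gamma_n$, and $\Gamma$.*

## 4. EXAMPLES

The following examples explain the form of Theorem 1 and play no part in its proof. Both have $p=1$, and both are verified in the Appendix.

**Example 1** (Condition (B2) cannot be dropped). Let $F$ be uniform on $\{-1,1\}$. Let $\rho_0=\rho_1=\rho$ be Tukey's biweight with $c=\sqrt5$, and let $b=\rho(1)$. Then the estimators converge almost surely and (B1) holds, but $\sqrt n(\hat\mu_n-\mu)$ has no limit distribution.

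**Example 2** (Convergence in probability does not suffice in part (a)). Let $F$ be the Bernoulli distribution with mean $1/5$. There are infinitely differentiable loss functions, quadratic near 0, and a choice of minimizers in Definition 1 such that (R1), (R2), (B1), and (B2) hold and $\hat\theta_n\to\theta$ in probability, but $\mathcal L_n^*$ fails to converge along almost every sample sequence.

## 5. CONCLUSION

For consistent MM estimators satisfying (B1) and (B2), the validity of the fast and robust bootstrap follows from one factorization and the central limit theorem for bounded variables. The same argument yields the asymptotic normality of the estimators. It needs nothing of the loss functions beyond (R1) and (R2), and it covers S estimators as the case $\rho_1=\rho_0$.

## APPENDIX: PROOFS

### Proof of Theorem 1

Define

$$k_t(x)=(w_1r_1,\ w_1r_1r_1^\top,\ S,\ w_0r_0),\qquad h(a_1,W,M,a_0)=(a_1,s(W),M,a_0),$$

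$$g(P,t)=h(Pk_t)-(0,G,C,0).$$

The map $h$ is smooth where $W$ is positive definite. Let $A(P,t)$ be the linear map of $E$ that divides the first component by $Pw_1$ and the last by $Pw_0$. Then (1) becomes

$$f(P,t)-t=A(P,t)\,g(P,t). \tag{A.1}$$

We use two lemmas. The last assertion of the first is an elementary counterpart of lemma A.1 of SVW, which rests on an argument of Davies (1987).

**Lemma A.1.** *The function $k$ is of class $C^1$ in $(x,t)$. Let $\varphi_t(x)$ be $w_0$, $w_1$, an entry of $k$ or $\nabla k$, or a product of two entries of $k$. Then $\varphi$ is bounded on $\mathbb R^p\times K$ for each compact $K\subset T$. If $P_n\Rightarrow F$ and $t_n\to\theta$, then $P_n\varphi_{t_n}\to F\varphi_\theta$.*

*Proof.* Let $\rho$ be either loss function, and let $w(a)=\rho'(a)/a$ with $w(0)=\rho''(0)$. The function $z\mapsto\rho(\|z\|)$ has gradient $u(z)=w(\|z\|)z$. The derivative of $u$ is $\rho''(0)I$ at $z=0$, and elsewhere it is

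$$w(\|z\|)I+\{\rho''(\|z\|)-w(\|z\|)\}\,zz^\top/\|z\|^2,$$

which tends to $\rho''(0)I$ as $z\to0$. So $u$ is $C^1$. Substituting $z=C_j^{-1/2}r_j$ shows that $\rho_0(d_0)$ and $w_jr_j=C_j^{1/2}u(z)$ are $C^1$ in $(x,t)$. Since $w_0d_0^2=(w_0r_0)^\top C^{-1}r_0$, so is $k$.

For $t\in K$ and $x$ outside a fixed ball, (R2) gives $w_0=w_1=0$ and $k_t(x)=(0,0,b^{-1}\rho_0(c_0)C,0)$. Each $\varphi$ is therefore bounded and uniformly continuous on $\mathbb R^p\times K$, and

$$|P_n\varphi_{t_n}-F\varphi_\theta|\le\sup_x|\varphi_{t_n}(x)-\varphi_\theta(x)|+|P_n\varphi_\theta-F\varphi_\theta|\to0.\qquad\square$$

By the lemma we may differentiate $Pk_t$ under the integral sign. Thus, where $f(P,\cdot)$ is defined, $A(P,\cdot)$ is continuous and $g(P,\cdot)$ has a continuous derivative $J(P,\cdot)$. By the lemma, the chain rule, and (B1), whenever $P_n\Rightarrow F$ and $t_n\to\theta$, the quantity $f(P_n,t_n)$ is defined for large $n$ and

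$$(g,A,J)(P_n,t_n)\to(g,A,J)(F,\theta). \tag{A.2}$$

At a zero $t$ of $g(P,\cdot)$, we have $A(P,t+\delta)g(P,t+\delta)=A(P,t)J(P,t)\delta+o(\|\delta\|)$. By (A.1), $f(P,\cdot)$ is then differentiable at $t$, with

$$I-\nabla f(P,t)=-A(P,t)J(P,t). \tag{A.3}$$

**Lemma A.2.** *Let $P_n\Rightarrow F$ and $t_n\to\theta$ be nonrandom, with $g(P_n,t_n)=0$ for large $n$. Let $Q_n$ be the empirical distribution of $n$ independent draws from $P_n$. Then $f(Q_n,t_n)$ is defined with probability tending to 1, $A(Q_n,t_n)\to A(F,\theta)$ in probability, and*

$$\sqrt n\,g(Q_n,t_n)\Rightarrow Z\sim N\big(0,\ D\,\mathrm{Cov}_F(k_\theta)\,D^\top\big),$$

*where $D$ is the derivative of $h$ at $Fk_\theta$.*

*Proof.* By Lemma A.1 and Chebyshev's inequality, the $Q_n$-means of $w_0$, $w_1$, and $k$ at $t_n$ converge in probability to their $F$-means at $\theta$. This gives the first two claims. Since $h$ is $C^1$ near $Fk_\theta$,

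$$g(Q_n,t_n)=h(Q_nk_{t_n})-h(P_nk_{t_n})=(D+o_P(1))\,(Q_n-P_n)k_{t_n}.$$

The functions $k_{t_n}$ are uniformly bounded, and their covariance matrices under $P_n$ converge to $\mathrm{Cov}_F(k_\theta)$ by Lemma A.1. The Lindeberg–Feller theorem therefore gives $\sqrt n(Q_n-P_n)k_{t_n}\Rightarrow N(0,\mathrm{Cov}_F(k_\theta))$. $\square$

*Proof of Theorem 1.* Suppose first that $\hat\theta_n\to\theta$ almost surely. Almost every sample sequence satisfies both $F_n\Rightarrow F$ and $\hat\theta_n\to\theta$. Along such a sequence, (2), (A.1), and (A.2) give $g(F_n,\hat\theta_n)=0$ for large $n$, and hence $g(F,\theta)=0$. By (A.3) and (B2), $J=J(F,\theta)$ is nonsingular. Let $\mathcal N$ be the law of $-J^{-1}Z$.

*The bootstrap.* Fix such a sample sequence. Substituting (A.1) and (A.3) into (3) gives

$$\hat\theta_n^{R*}-\hat\theta_n=-J(F_n,\hat\theta_n)^{-1}\,A(F_n,\hat\theta_n)^{-1}A(F_n^*,\hat\theta_n)\;g(F_n^*,\hat\theta_n).$$

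Apply (A.2) and Lemma A.2 with $(P_n,t_n)=(F_n,\hat\theta_n)$. The matrix multiplying $g$ converges in conditional probability to $-J^{-1}$, and $\sqrt n\,g(F_n^*,\hat\theta_n)\Rightarrow Z$. By Slutsky's lemma, $\mathcal L_n^*\Rightarrow\mathcal N$.

*The estimator.* Statement (A.2) holds for every choice of $t_n$ on the segment from $\theta$ to $\hat\theta_n$. So, almost surely, $g(F_n,\cdot)$ is defined on the whole segment for large $n$, and

$$\bar J_n=\int_0^1J\big(F_n,\theta+a(\hat\theta_n-\theta)\big)\,da\to J.$$

Since $0=g(F_n,\hat\theta_n)=g(F_n,\theta)+\bar J_n(\hat\theta_n-\theta)$, we have for large $n$

$$\hat\theta_n-\theta=-\bar J_n^{-1}\,g(F_n,\theta).$$

Lemma A.2 with $(P_n,t_n)=(F,\theta)$ now gives $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N$.

If $\hat\theta_n\to\theta$ only in probability, then every subsequence has a further subsequence along which the convergence is almost sure. The foregoing argument applies along it, always with the same $\mathcal N$. This proves the limit law of the estimator in general, as well as part (b). $\square$

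### Proof of Corollary 1

Near a symmetric matrix with a simple eigenvalue, the map $e=(\lambda,v)$ is infinitely differentiable (Magnus and Neudecker 1999, chap. 8, thm. 7). Hence $e(U)-e(V)=(e'(\Gamma)+o(1))(U-V)$ as $U,V\to\Gamma$. Apply this to $(U,V)=(\hat\Gamma_n,\Gamma)$ and $(\hat\Gamma_n^{R*},\hat\Gamma_n)$, passing to subsequences for part (b). $\square$

### Verification of the Examples

In both examples, $\pi_n=F_n(\{1\})$ and $\sigma_n^2=\tilde\Sigma_n$.

*Example 1.* Here $\rho(x)=x^2/2-x^4/10+x^6/150$ for $|x|\le\sqrt5$, so $\rho'(1)>0$ and $\rho''(1)=0$. Put

$$L_n(m,\sigma)=\pi_n\,\rho\Big(\frac{1-m}{\sigma}\Big)+(1-\pi_n)\,\rho\Big(\frac{1+m}{\sigma}\Big).$$

Since $L_n(0,1)=b$, we have $\sigma_n\le1$, and so both location estimators satisfy $L_n(m,1)\le L_n(m,\sigma_n)\le b$. Almost surely, $L_n(\cdot,1)$ converges uniformly to a function that equals $b+m^6/150$ on $[-1,1]$ and is at least $b+1/150$ elsewhere. Thus both location estimators tend to 0. The constraint $L_n(\tilde\mu_n,\sigma_n)=b$ then forces $\sigma_n\to1$, and (B1) holds because $\rho'(1)>0$.

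The location equation is

$$\pi_n\,\rho'\Big(\frac{1-\hat\mu_n}{\sigma_n}\Big)=(1-\pi_n)\,\rho'\Big(\frac{1+\hat\mu_n}{\sigma_n}\Big).$$

By the mean value theorem and $\rho''(1)=0$, it gives $2\pi_n-1=o(1)\,\hat\mu_n$ almost surely. If $\sqrt n\,\hat\mu_n$ were tight, then $\sqrt n(2\pi_n-1)$ would tend to 0 in probability, contradicting the central limit theorem. $\square$

*Example 2.* Take $b=1$ and a smooth $\rho_0$ with $\rho_0(u)=u^2$ on $[0,4]$. Once $1/10<\pi_n<9/10$, the S constraint keeps both standardized distances in $[0,4]$. Hence $\tilde\mu_n=\pi_n$ and $\sigma_n^2=\pi_n(1-\pi_n)\to4/25$.

To construct $\rho_1$, let $q(u)=(7u^2-1)/6$. On $[0,2]$, choose $\rho_1$ smooth, with positive derivative except at 0, equal to $u^2$ near 0 and on $[.45,2]$, and equal to $q(u+1/4)$ near $1/4$. Next choose a smooth function $H$ on $[0,1/2]$ such that

- $H(u)=1+\frac76(u-\frac14)^2$ near $1/4$ and $H(u)=1+(u-\frac12)^2$ near $1/2$;
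- $H>1$ except at these two points;
- $5H'<4\rho_1'$ throughout.

This is possible because $H$ need increase only on an arbitrarily short interval to the right of $1/4$. Set

$$\rho_1(5/2-u)=5H(u)-4\rho_1(u),\qquad 0\le u\le1/2.$$

Then $\rho_1'>0$ on $(0,5/2]$, and direct expansion shows that $\rho_1(u)=u^2$ near 2 and $\rho_1(u)=q(u-1/4)$ near $9/4$. Extend $\rho_1$ smoothly so that (R1) and (R2) hold.

The MM objective is minimized within $0\le m\le1$. There it converges uniformly, almost surely, to $\{4\rho_1(u)+\rho_1(5/2-u)\}/5$, where $u=5m/2$. This limit equals $H(u)$ for $u\le1/2$, equals $1+(u-1/2)^2$ for $1/2\le u\le2$, and exceeds 3 for $u\ge2$. Its only minimizers are therefore $m=1/5$ and $m=1/10$. In fixed neighborhoods of these two points, the sample objective is, for large $n$, exactly

$$1+\frac{(m-\pi_n)^2}{\sigma_n^2}\qquad\text{and}\qquad 1+\frac{7(m-\pi_n+\sigma_n/4)^2}{6\sigma_n^2},$$

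respectively. So both $\pi_n$ and $\pi_n-\sigma_n/4$ are global minimizers.

Each of these two selections converges almost surely and satisfies (B1). Near either limit,

$$g(F,t)=\big(F[w_1r_1],\ 1-G,\ Fr_0^2-C,\ 2Fr_0\big).$$

The Jacobian is triangular. Its first diagonal entry is a nonzero multiple of the second derivative of the limiting objective, and the others are $-1$, $-1$, and $-2$. Thus (B2) holds. By Theorem 1(a) and the delta method, the bootstrap laws of the two location estimators converge almost surely to normal laws with the different variances $4/25$ and $(13/16)^2\cdot4/25$.

Now select the second minimizer when $\pi_n=1/5$, and the first otherwise. Because $\Pr(\pi_n=1/5)\to0$, this estimator converges in probability to the first limit. But $5n\pi_n-n$ is an integer-valued random walk with mean 0, so it returns to 0 infinitely often almost surely (Chung and Fuchs 1951). Both selections are therefore used infinitely often, and $\mathcal L_n^*$ has two distinct limit points. $\square$
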